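\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Moment estimators in the fractional OU model]{An elementary proof of the Haress--Hu limit theorems for the discretely observed fractional Ornstein--Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Ornstein--Uhlenbeck process, moment estimator, Gaussian quadratic form, central limit theorem.}

\begin{abstract}
Let the solution of $dX_t=-\theta X_t\,dt+\sigma\,dB^H_t$ be sampled with a fixed step $h$. Haress and Hu estimated $(\theta,H,\sigma)$ from three empirical moments, and obtained strong consistency from the ergodic theorem and asymptotic normality from Malliavin calculus. We derive both results from one elementary estimate for the exponential moment of a Gaussian quadratic form. The proof starts from the covariance of $B^H$ and uses only textbook facts. It includes $H=1/2$ and corrects the limiting covariance matrix. Independently of this proof, we show for $H\ne1/2$ that the Jacobian which the theorem inverts is singular exactly when $\theta h$ lies in a finite nonempty set.
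\end{abstract}

\maketitle

\section{Introduction}

Consider the Langevin equation
\begin{equation}\label{e.ou}
dX_t=-\theta X_t\,dt+\sigma\,dB^H_t,\qquad X_0=0,
\end{equation}
where $B^H$ is a fractional Brownian motion and $\vartheta=(\theta,H,\sigma)\in(0,\infty)\times(0,1)\times(0,\infty)$ is unknown. The data are $X_h,X_{2h},\dots,X_{(2n+2)h}$, with $h>0$ fixed. Haress and Hu \cite{HH} estimate $\vartheta$ by equating the vector
\begin{equation}\label{e.ups}
\Upsilon_n=\frac1n\sum_{k=1}^n\big(X_{kh}^2,\ X_{kh}X_{(k+1)h},\ X_{2kh}X_{(2k+2)h}\big)^T
\end{equation}
to its limit $f(\vartheta)$. Their main result is that this estimator is strongly consistent and, for $H\in(0,\frac12)\cup(\frac12,\frac34)$, asymptotically normal at rate $\sqrt n$ \cite[Theorems 3.1, 3.2, 4.3 and 4.5]{HH}. All our references to \cite{HH} are to its arXiv version of April 2020.

We recall the two approaches that have been taken to such moment estimators when the step is fixed.
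\begin{itemize}
\item[1.] In \cite{HH}, consistency comes from the ergodicity of Gaussian processes. Normality comes from the Malliavin derivative form of the fourth moment theorem, whose hypothesis leads to fourfold sums of covariances of the nonstationary process $X$. When only $\theta$ is unknown, Tang et al.\ \cite{T} obtain Berry--Esseen bounds from the optimal fourth moment theorem.
\item[2.] Barboza and Viens \cite{BV} study related estimators of all three parameters for the stationary process. They rely on ergodicity and on the Breuer--Major theorem.
\end{itemize}
Each approach imports an ergodic theorem, a central limit theorem for functionals of dependent Gaussian variables, and a result on the decay of the covariance, such as that of \cite{CKM}.

We import none of these. Up to an error of order $1/n$, a linear combination of the entries of $\Upsilon_n$ is a quadratic form in a stationary Gaussian vector. If $G$ is such a form, centered and suitably scaled, then $\log\EE e^G$ is close to $\frac12\EE G^2$, and the relative error is controlled by a single sum of covariances. One choice of scale gives strong consistency and another gives the central limit theorem. The three statistics are handled together, although the third has a different stride and time window.

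The ingredients are classical, and our contribution is to show that they suffice here. Diagonalizing a Gaussian quadratic form and bounding its eigenvalues by row sums is a standard device for quadratic variations; see Istas and Lang \cite{IL} and the account in \cite{V}. The closest argument we know is that of Kubilius \cite{K}, who combines it with moment generating functions. Exponential bounds for weighted chi-square sums are familiar from \cite{LM}. The covariance formula \eqref{e.cov}, which we reprove, appears in Garnier and S{\o}lna \cite{GS}. The estimate with which we remove the initial condition is used for the bias of the first statistic in \cite[Proposition 3.1]{T}.

Section \ref{s.2} contains two lemmas. Section \ref{s.3} defines the estimators and proves their consistency, and Section \ref{s.4} proves the central limit theorem. Appendix \ref{s.A}, on which these proofs do not depend, examines the invertibility of the Jacobian of $f$, which \cite{HH} assumes and studies numerically.

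\section{Preliminaries}\label{s.2}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C$ may depend on $\vartheta$ and $h$, but never on $n$.

Let $B=B^H$ be the continuous centered Gaussian process on $\RR$ with $B_0=0$ and
\begin{equation}\label{e.fbm}
\EE\big[(B_a-B_b)(B_c-B_d)\big]=\tfrac12\big(|a-d|^{2H}+|b-c|^{2H}-|a-c|^{2H}-|b-d|^{2H}\big).
\end{equation}
Since its increments are stationary,
\[
Y_t=\sigma\int_0^\infty\theta e^{-\theta s}(B_t-B_{t-s})\,ds
\]
is a stationary centered Gaussian process. The solution of \eqref{e.ou} is
\begin{equation}\label{e.XY}
X_t=\sigma B_t-\sigma\theta\int_0^te^{-\theta(t-s)}B_s\,ds=Y_t-e^{-\theta t}Y_0 .
\end{equation}
Put $r(t)=\EE(Y_0Y_t)$, and $r_m=r(mh)$ for $m\in\ZZ$.

\begin{lemma}\label{l.cov}
If $L$ has the density $\frac\theta2e^{-\theta|x|}$ on $\RR$, then
\begin{equation}\label{e.cov}
r(t)=\frac{\sigma^2}2\big(\EE|t+L|^{2H}-|t|^{2H}\big).
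\end{equation}
Consequently $|r(t)|\le C(1+|t|)^{2H-2}$.
\end{lemma}

\begin{proof}
Let $S,S'$ be independent exponential variables of rate $\theta$. By \eqref{e.fbm} and Fubini's theorem,
\[
r(t)=\frac{\sigma^2}2\,\EE\big[|t+S'|^{2H}+|t-S|^{2H}-|t|^{2H}-|t+S'-S|^{2H}\big].
\]
The law of $L$ is the average of the laws of $S'$ and $-S$, and it is also the law of $S'-S$. This gives \eqref{e.cov}.

The function $\phi(x)=|1+x|^{2H}-1-2Hx$ satisfies $|\phi(x)|\le Cx^2$ on $\RR$: use Taylor's formula for $|x|\le\frac12$, and $2H<2$ elsewhere. Since $\EE L=0$, for $t\ne0$ we get
\[
|r(t)|=\frac{\sigma^2}2|t|^{2H}\,|\EE\phi(L/t)|\le C|t|^{2H-2}.
\]
For $|t|\le1$ use $|r(t)|\le r(0)$.
\end{proof}

Both limit theorems will come from the next lemma.

\begin{lemma}\label{l.quad}
Let $Z$ be a centered Gaussian vector with covariance matrix $R$, and let $A$ be a symmetric matrix. Put
\[
G=Z^TAZ-\EE(Z^TAZ),\qquad v=\EE G^2,\qquad \delta=\|A\|\,\|R\|.
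\]
Then $v\le2\delta\|A\|\tr R$. If $\delta\le\frac14$, then
\begin{equation}\label{e.key}
\Big|\log\EE e^G-\frac v2\Big|\le2\delta v.
\end{equation}
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of eigenvectors of $R^{1/2}AR^{1/2}$, with eigenvalues $\lambda_j$. The vector $Z$ has the law of $R^{1/2}\sum_j\xi_je_j$, with independent standard normal $\xi_j$. So $G$ has the law of $\sum_j\lambda_j(\xi_j^2-1)$, and $v=2\sum_j\lambda_j^2$. From
\[
|\lambda_j|=\big|(R^{1/2}e_j)^TA\,(R^{1/2}e_j)\big|\le\|A\|\,e_j^TRe_j
\]
we get $\max_j|\lambda_j|\le\delta$ and $\sum_j|\lambda_j|\le\|A\|\tr R$, hence the bound on $v$. For $|\lambda|\le\frac14$,
\[
\log\EE e^{\lambda(\xi_1^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\lambda^2+\sum_{k\ge3}\frac{(2\lambda)^k}{2k},
\]
and the last series is at most $4|\lambda|^3$ in absolute value. Summing over $\lambda=\lambda_j$ gives \eqref{e.key}.
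\end{proof}

\section{Estimators of $\theta$, $H$ and $\sigma$}\label{s.3}

Define $f(\vartheta)=(r_0,r_1,r_2)^T$. Differentiation under the integral sign in \eqref{e.cov} shows that $f$ is of class $C^1$. We denote its Jacobian matrix by $J$.

To recognize the limits found in \cite[Theorem 3.1]{HH}, put $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$ and insert into \eqref{e.cov} the classical integrals
\[
|t|^{2H}=2c_H\int_\RR\frac{1-\cos(tx)}{|x|^{1+2H}}\,dx,\qquad
\EE\cos\big((t+L)x\big)=\frac{\theta^2\cos(tx)}{\theta^2+x^2}.
\]
The result is
\[
r(t)=\sigma^2c_H\int_\RR\cos(tx)\frac{|x|^{1-2H}}{\theta^2+x^2}\,dx .
\]
(In \cite[(3.9)]{HH} these integrals are rewritten over $(0,\infty)$ without the resulting factor $2$. We restore it.)

We first remove the initial condition. Let $\bar\Upsilon_n$ be the vector \eqref{e.ups} with $Y$ in place of $X$. Its mean is $f(\vartheta)$, and its entries are
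\[
\bar\Upsilon_n(i)=\frac1n\sum_{k=1}^nY_{d_ikh}\,Y_{(d_ik+p_i)h},\qquad (d_i,p_i)=(1,0),\ (1,1),\ (2,2)\quad\text{for } i=1,2,3 .
\]
By \eqref{e.XY}, $\EE|X_sX_t-Y_sY_t|\le3r_0e^{-\theta s}$ for $0\le s\le t$. This is summable over $s=h,2h,\dots$, so
\begin{equation}\label{e.W}
W=\sup_n\,n|\Upsilon_n-\bar\Upsilon_n|\quad\text{satisfies}\quad\EE W<\infty .
\end{equation}

Next fix $a\in\RR^3$, on which $C$ may now depend. For $\tau>0$ let
\begin{equation}\label{e.G}
G=\tau n\,a^T\big(\bar\Upsilon_n-f(\vartheta)\big).
\end{equation}
This variable has the form in Lemma \ref{l.quad}, with $Z=(Y_h,\dots,Y_{(2n+2)h})^T$ and $R=(r_{j-k})$. The Cauchy--Schwarz inequality gives $|\sum_kz_{d_ik}z_{d_ik+p_i}|\le|z|^2$, so $\|A\|\le C\tau$. The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma \ref{l.cov} gives
\[
\|R\|\le\sum_{|m|\le2n+1}|r_m|\le Cn^\kappa,\qquad\kappa=\max\{2H-1,\tfrac14\}<1 .
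\]
Since $\tr R=(2n+2)r_0$, the quantities in Lemma \ref{l.quad} satisfy
\begin{equation}\label{e.dv}
\delta\le C\tau n^\kappa,\qquad v\le C\tau^2n^{1+\kappa}.
\end{equation}

\begin{theorem}\label{t.lln}
For every $H\in(0,1)$, $\Upsilon_n\to f(\vartheta)$ almost surely.
\end{theorem}

\begin{proof}
Take $\tau=n^{-(1+\kappa)/2}$. By \eqref{e.dv}, $\delta\to0$ and $v\le C$, so \eqref{e.key} gives $\EE e^G\le C$ for large $n$. By Markov's inequality, for every $\varepsilon>0$,
\[
\mathbb P\big(a^T(\bar\Upsilon_n-f(\vartheta))>\varepsilon\big)\le C\exp\big(-\varepsilon n^{(1-\kappa)/2}\big).
\]
Apply the Borel--Cantelli lemma, with $a$ running over the coordinate vectors and their negatives, and then use \eqref{e.W}.
\end{proof}

As in \cite{HH}, the estimator is defined where the moment equations have a unique solution. Precisely, let $U$ be an open set of parameters which contains $\vartheta$ and on which $f$ is one-to-one. Such a set exists whenever $\det J(\vartheta)\ne0$, by the inverse function theorem. Let $g=(f|_U)^{-1}$ and
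\[
\tilde\vartheta_n=(\tilde\theta_n,\tilde H_n,\tilde\sigma_n)=g(\Upsilon_n),
\]
with any fixed value assigned when $\Upsilon_n\notin f(U)$.

\begin{theorem}\label{t.cons}
Let $H\in(0,1)$ and let $U$ be as above. Almost surely, $\Upsilon_n\in f(U)$ for all large $n$, and $\tilde\vartheta_n\to\vartheta$.
\end{theorem}

\begin{proof}
The map $g$ is defined and continuous near $f(\vartheta)$. This follows from the inverse function theorem if $\det J(\vartheta)\ne0$, and otherwise from invariance of domain (a continuous injection of an open subset of $\RR^3$ into $\RR^3$ is an open map). Now apply Theorem \ref{t.lln}.
\end{proof}

\section{Central limit theorem}\label{s.4}

From now on $H<\frac34$. Then $\kappa<\frac12$, and $\sum_mr_m^2<\infty$ by Lemma \ref{l.cov}. Hence the series
\[
s_j=\sum_{m\in\ZZ}r_mr_{m+j},\qquad s_*=\sum_{m\in\ZZ}\big(r_{2m}^2+r_{2m-2}\,r_{2m+2}\big)
\]
converge absolutely.

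\begin{theorem}\label{t.clt}
Let $H\in(0,\frac34)$. Both $\sqrt n(\Upsilon_n-\EE\Upsilon_n)$ and $\sqrt n(\Upsilon_n-f(\vartheta))$ converge in law to $N(0,\Sigma)$, where
\begin{equation}\label{e.Sigma}
\Sigma=\begin{pmatrix}
2s_0&2s_1&s_2\\
2s_1&s_0+s_2&\frac12(s_1+s_3)\\
s_2&\frac12(s_1+s_3)&s_*
\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{remark}
(1) The matrix printed in \cite[Theorem 4.3]{HH} must be replaced by \eqref{e.Sigma}. For instance, its diagonal entries are all equal, whereas
\[
\Sigma(1,1)-\Sigma(2,2)=s_0-s_2=\tfrac12\sum_{m\in\ZZ}(r_m-r_{m+2})^2>0 .
\]

(2) The third statistic may be replaced by $\frac1n\sum_kX_{kh}X_{(k+2)h}$, as suggested in \cite[Remark 4.4]{HH}. Our proofs then apply with $d_3=1$. The last row and column of $\Sigma$ become $(2s_2,\,s_1+s_3,\,s_0+s_4)$, in agreement with Bartlett's classical formula.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t.clt}]
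Let $F_n=\sqrt n(\bar\Upsilon_n-f(\vartheta))$, with covariance matrix $\Sigma_n$. Centered jointly Gaussian variables satisfy Isserlis' identity
\[
\Cov(Z_1Z_2,Z_3Z_4)=\EE(Z_1Z_3)\,\EE(Z_2Z_4)+\EE(Z_1Z_4)\,\EE(Z_2Z_3).
\]
Therefore
\[
\Sigma_n(i,j)=\sum_{m\in\ZZ}w_n(m)\big(r_m\,r_{m+p_j-p_i}+r_{m+p_j}\,r_{m-p_i}\big),
\]
where $nw_n(m)$ is the number of pairs $(k,l)\in\{1,\dots,n\}^2$ with $d_jl-d_ik=m$. Since $k$ determines $l$, we have $0\le w_n(m)\le1$. For fixed $m$,
\[
\lim_{n\to\infty}w_n(m)=
\begin{cases}
1&\text{if } i,j\le2,\\
\frac12&\text{if } i\le2,\ j=3\quad(k\text{ must have the parity of }m),\\
\mathbf 1_{\{m\text{ even}\}}&\text{if } i=j=3.
\end{cases}
\]
Dominated convergence gives $\Sigma_n\to\Sigma$.

Now take $\tau=n^{-1/2}$ in \eqref{e.G}, so that $G=a^TF_n$. Then $v=a^T\Sigma_na\to a^T\Sigma a$, and $\delta\le Cn^{\kappa-1/2}\to0$ by \eqref{e.dv}. Hence \eqref{e.key} gives
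\[
\EE e^{a^TF_n}\longrightarrow e^{a^T\Sigma a/2}\qquad\text{for every }a\in\RR^3 .
\]
Pointwise convergence of moment generating functions to that of $N(0,\Sigma)$ implies convergence in law, so $F_n\to N(0,\Sigma)$. By \eqref{e.W}, each of the two vectors in the statement differs from $F_n$ by at most $(W+\EE W)/\sqrt n$, which tends to $0$ almost surely.
\end{proof}

The main theorem follows.

\begin{theorem}\label{t.main}
Let $H\in(0,\frac34)$ and $h>0$, and suppose that $J=J(\vartheta)$ is invertible. Then
\[
\sqrt n\,\big(\tilde\theta_n-\theta,\ \tilde H_n-H,\ \tilde\sigma_n-\sigma\big)^T\ \xrightarrow{\ d\ }\ N\big(0,\ J^{-1}\Sigma\,(J^T)^{-1}\big).
\]
\end{theorem}

\begin{proof}
By the inverse function theorem, $g$ is differentiable at $f(\vartheta)$ with derivative $J^{-1}$. By Theorem \ref{t.lln}, almost surely,
\[
\sqrt n(\tilde\vartheta_n-\vartheta)=\big(J^{-1}+o(1)\big)\sqrt n\big(\Upsilon_n-f(\vartheta)\big).
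\]
Theorem \ref{t.clt} and Slutsky's lemma finish the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} L.~A. Barboza and F.~G. Viens. Parameter estimation of Gaussian stationary processes using the generalized method of moments. \emph{Electron. J. Stat.}, 11, 2017. arXiv:1604.06511.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.}, 8, 2003.

\bibitem{GS} J. Garnier and K. S{\o}lna. Correction to Black--Scholes formula due to fractional stochastic volatility. \emph{SIAM J. Financial Math.}, 8, 2017. arXiv:1509.01175.

\bibitem{HH} E.~M. Haress and Y. Hu. Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations. arXiv:2004.05096, April 2020. Journal version: \emph{Stat. Inference Stoch. Process.}, 24(2):327--351, 2021.

\bibitem{HR} E.~M. Haress and A. Richard. Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272.

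\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33(4):407--436, 1997.

\bibitem{K} K. Kubilius. CLT for quadratic variation of Gaussian processes and its application to the estimation of the Orey index. arXiv:2002.01204.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28(5):1302--1338, 2000.

\bibitem{T} Z. Tang, Y. Li, H. Yang, H. Yi and Y. Chen. Berry--Ess\'een bound for the moment estimation of the fractional Ornstein--Uhlenbeck model under fixed step size discrete observations. arXiv:2504.02482.

\bibitem{V} L. Viitasaari. Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.

\end{thebibliography}

\appendix

\section{Determinant of the Jacobian of $f$}\label{s.A}

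Like \cite[Theorem 4.5]{HH}, Theorem \ref{t.main} involves $J^{-1}$. On the basis of plots, \cite[Appendix B]{HH} suggests that $\det J>0$ whenever $0.3<H<\frac34$. Haress and Richard \cite[Proposition 2.11]{HR} prove identifiability for small $h$ when one parameter is known. We show that, for given $\vartheta$ with $H\neq\frac12$, the invertibility hypothesis holds for all but finitely many steps $h$, and that it does fail for some step.

\begin{prop}
For each $H\in(0,1)$ with $H\ne\frac12$ there is a finite nonempty set $E_H\subset(0,\infty)$ such that $\det J(\theta,H,\sigma)=0$ if and only if $\theta h\in E_H$.
\end{prop}

\begin{proof}
Put $\alpha=2H$. By \eqref{e.cov}, $r_0=\frac12\sigma^2\Gamma(\alpha+1)\theta^{-\alpha}$ and $r(t)=r_0\rho(\theta t)$ for $t>0$, where
\begin{equation}\label{e.rho}
\Gamma(\alpha+1)\rho(u)=\frac12\int_\RR e^{-|y-u|}|y|^\alpha\,dy-u^\alpha .
\end{equation}
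Subtract $\rho(\theta h)$ times the first row of $J$ from the second, and $\rho(2\theta h)$ times the first row from the third. Expanding along the $\sigma$-column gives
\[
\det J=\frac{4r_0^3}{\sigma\theta}D(\theta h),\qquad
D(u)=u\rho'(u)\,\partial_\alpha\rho(2u)-2u\rho'(2u)\,\partial_\alpha\rho(u).
\]
We determine the sign of $D$ near $0$ and near $\infty$. Write $O^*(\psi)$ for a function $e(u,\alpha)$ such that $e$, $u\partial_ue$ and $\partial_\alpha e$ are all $O(\psi)$.

Splitting the integral in \eqref{e.rho} at $0$ and $u$ gives
\[
\rho(u)=\cosh u-\frac{u^\alpha}{\Gamma(\alpha+1)}\Big(1+u\int_0^1\sinh\big(u(1-x)\big)x^\alpha\,dx\Big).
\]
Hence $D$ is real analytic on $(0,\infty)$, and
\[
\rho(u)=1-\frac{u^\alpha}{\Gamma(\alpha+1)}+O^*(u^2)\qquad(u\to0).
\]
On the other hand, the substitution $y=u(1+x)$ in \eqref{e.rho} gives
\[
\Gamma(\alpha+1)\rho(u)=\alpha(\alpha-1)u^{\alpha-2}+\frac{u^{\alpha+1}}2\int_\RR e^{-u|x|}T(x)\,dx,
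\]
where $T(x)=|1+x|^\alpha-1-\alpha x-\frac12\alpha(\alpha-1)x^2$. As in Lemma \ref{l.cov}, $|T(x)|+|\partial_\alpha T(x)|\le C|x|^3$ on $\RR$, locally uniformly in $\alpha\in(0,2)$. Differentiating under the integral sign, we obtain
\[
\rho(u)=\frac{\alpha(\alpha-1)}{\Gamma(\alpha+1)}u^{\alpha-2}+O^*(u^{\alpha-3}\log u)\qquad(u\to\infty).
\]

At both ends, $\rho$ is thus the sum of an absolute constant, a term $c(\alpha)u^q$ with $c(\alpha)\ne0$, and an error smaller than $u^q$ by a power of $u$. Here $q=\alpha$ at $0$ and $q=\alpha-2$ at $\infty$. Up to errors of the same kind, $u\rho'=qcu^q$ and $\partial_\alpha\rho=(c'+c\log u)u^q$. Therefore
\[
D(u)\sim q\,c^2\,2^q(\log2)\,u^{2q}.
\]
So $D$ is positive near $0$ and negative near $\infty$. Its zero set $E_H$ is nonempty and compact, and it is finite by analyticity.
\end{proof}

\end{document}
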